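# Worst-Case Mixing Laws, Noise-Driven Metastability, and the Critical Temperature Exponent 3/4 for Logit Dynamics in Zero-Sum Polymatrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $N$ players, each with at most $m$ actions, who play a zero-sum polymatrix game with pair matrices $A^{ij}$ and revise one at a time by logit choice at a common temperature $\tau$. The Quantal-Response Equilibrium (QRE) is unique and attracts the deterministic logit flow at every temperature. Actual play, however, is a Markov chain that is generally non-reversible. We study its mixing time when the network coupling $\max_i\sum_j\Delta_{\rm cr}(A^{ij})^2/(16\tau^2)$ is at most $\kappa$, where $\Delta_{\rm cr}$ is the cross-ratio diameter. For $1/N\le\kappa\le1$ we determine the worst case up to logarithmic factors in the exponent.

First, every such game, on every network, mixes within $CN\log N\cdot\exp(CN\kappa^2\log^5(mN))$ revisions.

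Second, some such games with two actions per player need $cN\exp(cN\kappa^2)$ revisions. In these games the randomness of the players' own choices sustains either of two competing collective oscillations. Thus a fixed positive bound on the coupling, however small, allows mixing times exponential in $N$.

Third, suppose that $m$ is fixed, $\Delta_{\rm cr}(A^{ij})\le1$, and $\tau=N^\gamma$. The worst-case mixing time is $O(N\log N)$ for $\gamma>3/4$ and $\exp(N^{3-4\gamma+o(1)})$ for $1/2\le\gamma<3/4$. Without the zero-sum condition the critical exponent is $1$.

**Keywords:** zero-sum polymatrix games, quantal-response equilibrium, logit dynamics, non-reversible Markov chains, mixing time, metastability.

## 1 Introduction

A zero-sum polymatrix game has $N\ge2$ players with action sets $\mathcal A_i$ of size at most $m$, where $m\ge2$. At the profile $\sigma$, player $i$ receives $\sum_jA^{ij}(\sigma_i,\sigma_j)$, with $A^{ii}=0$, and the $N$ payoffs always add up to zero. Fix strictly positive priors $p_i$ and a temperature $\tau>0$. In one step of the *logit dynamics* [4], a uniformly chosen player $i$ draws a new action $a$ with probability proportional to

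$$p_i(a)\exp\Big(\tau^{-1}\sum_jA^{ij}(a,\sigma_j)\Big).\tag{1}$$

The mixing time $t_{\rm mix}$ is the least number of steps after which, from every start, the law of the profile is within Total Variation distance $1/4$ of the stationary law. A QRE [17] is a mixed profile $x^*$ that (1) reproduces when each $\sigma_j$ is replaced by $x_j^*$.

For two players, Eriksson [7] organized the deterministic theory around the cross-ratio diameter

$$\Delta_{\rm cr}(A)=\max_{a,a',b,b'}|A(a,b)-A(a',b)-A(a,b')+A(a',b')|$$

and the coupling $\Delta_{\rm cr}^2/(16\tau^2)$. He showed that the Fisher–Rao interaction operator, being skew, dampens payoff shocks, and he asked about networks. The network counterpart of his coupling is

$$\kappa(A):=\max_i\sum_j\frac{\Delta_{\rm cr}(A^{ij})^2}{16\tau^2}.\tag{2}$$

For infinitesimal external shocks his argument extends at once (Theorem 2.2(a)). But a network also produces shocks of its own, since each random revision changes the payoffs of the other players. This raises three questions.

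1. **Stability of actual play.** Does the zero-sum condition make the logit dynamics forget its initial state quickly?
2. **Metastability.** Can play have several long-lived regimes although the QRE is unique and globally attracting?
3. **Critical temperature.** Where is the boundary between these behaviors?

Earlier work does not decide them. Uniqueness and deterministic convergence in zero-sum games are treated in [13, 15]. Large-population limits for a fixed game and noise level are treated in [14]. The mixing theory of logit dynamics mainly concerns potential games and games with dominant strategies [1], and spectral criteria such as [6] concern reversible chains. Spin systems with nonreciprocal couplings are studied in physics [2, 9], where Hanai [12] found noise-induced order under antisymmetric coupling.

The best published general guarantee that we know for our class is Dobrushin's condition $\max_i\sum_j\Delta_{\rm cr}(A^{ij})<4\tau$. For diameters at most $1$ it covers $\tau>N/4$. The Curie–Weiss model shows that this is sharp for games that need not be zero-sum [16, Ch. 15].

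### Summary of Main Results

Write $L:=\log(mN)$. The letters $c,C$ denote positive absolute constants.

- **Theorem 2.2 (Shock Dampening and Accuracy of the QRE).** If $\kappa\ge\max\{\kappa(A),1/N\}$, then after $N\log N$ steps the choice probabilities are within expected KL divergence $48\kappa$ of the QRE, on average over players.
- **Theorem 3.2 (Universal Mixing Bound).** For the same $\kappa$, we have $t_{\rm mix}\le CN\log N\cdot\exp(CN\kappa^2L^5)$.
- **Theorem 4.4 (Noise-Driven Metastability).** For every $\kappa\in(0,1]$, some two-action game with $\kappa(A)\le\kappa$ has $t_{\rm mix}\ge cN\exp(cN\kappa^2)$.
- **Theorem 5.1 (Critical Temperature).** For fixed $m$ and diameters at most $1$, the worst-case transition occurs at $\tau=N^{3/4+o(1)}$.

The upper bound uses two known ideas: coupling at a controlled change-of-measure cost [10], and the relative entropy stability method [5]. What makes them work here is a reference process whose fast modes are damped by a resolvent of the Fisher–Rao operator. The lower bound borrows its mechanism from laser physics, namely thermal pumping [18], the Lorenz–Haken equations [11], and mode competition through a sum frequency [3].

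## 2 Relative Entropy Estimates and Network Shock Dampening

A QRE $x^*$ exists by Brouwer's theorem and has full support. We view profiles as vectors indexed by pairs $(i,a)$, with pure profiles as indicator vectors. Products of vectors are entrywise, and a dot denotes the Euclidean pairing.

Let $B^{ij}$ be $A^{ij}/\tau$, centered under $x_i^*$ in its first argument and under $x_j^*$ in its second. Centering the zero-sum identity in $\sigma_i$ and $\sigma_j$ gives $B^{ji}=-(B^{ij})^\top$. So the block matrix $B$ is antisymmetric, $Bx^*=0$, and every vector in the range of $B$ has centered blocks.

Throughout Sections 2 and 3, fix $\kappa\ge\max\{\kappa(A),1/N\}$ and put $\varepsilon:=16\kappa$. Each entry of $\tau B^{ij}$ is an average of cross-differences of $A^{ij}$. Hence the numbers $\beta_{ij}:=\max|B^{ij}|=\beta_{ji}$ satisfy $\sum_j\beta_{ij}^2\le\varepsilon$.

Define

$$\psi_i(h_i):=\log\sum_ax_i^*(a)e^{h_i(a)},\qquad T_i:=\nabla\psi_i,\qquad\Psi(h):=\sum_i\psi_i(h_i).$$

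With $h=B\sigma$, the law (1) is $T_i(h_i)$, and $\psi_i(h_i)=D_{\rm KL}(x_i^*\|T_i(h_i))$. We write $T(h)$ for the vector with blocks $T_i(h_i)$.

Let $\langle f,f'\rangle:=x^*\cdot(ff')$, with norm $\|\cdot\|$. The Fisher–Rao interaction operator $S:=B\operatorname{diag}(x^*)$ is skew-adjoint for this inner product. By Cauchy–Schwarz,

$$\|Sf\|_\infty\le\sqrt\varepsilon\,\|f\|.\tag{3}$$

For any process in which a uniformly chosen player revises, $\mathcal LF$ denotes $N$ times the conditional expectation of the one-step increment of $F$.

**Lemma 2.1 (One-Player Estimates).** *Fix a player, drop the index, and put $D(g,h):=D_{\rm KL}(T(g)\|T(h))$.*

(a) ***Expansion.*** *There is a vector $r=r(g,h)$ with $\|r\|_1\le2D(g,h)$ such that, for all $w$ and all $\|v\|_\infty\le1$,*

$$\begin{aligned}D(g+v,h+v+w)\le{}&(1+15\|v\|_\infty^2)D(g,h)+r\cdot v+(T(h)-T(g))\cdot w\\&+2\|v\|_\infty\|w\|_\infty+\tfrac12\|w\|_\infty^2.\end{aligned}$$

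(b) ***Cost of a Perturbed Response.*** *Let $0\le\lambda\le\rho\le1$. If $Q=(1-\rho)T(h)+\rho T(g)+\theta T(g)$ is a probability vector and $\|\theta\|_\infty\le\lambda$, then*

$$D_{\rm KL}(Q\|T(h))\le C\big(\lambda^2+\rho D(g,h)\big).$$

*Proof.* **(a)** Put $f(s):=D(g+sv,h+sv)$. At a given $s$, let $E$ be expectation under $T(g+sv)$, and set

$$y:=\frac{T(h+sv)}{T(g+sv)},\qquad\tilde v:=v-Ev,\qquad\phi:=y-1-\log y\ge0.$$

Then $f=E\phi$, and $\log y$ differs from $h-g$ by a constant. Differentiating $D(g,h)=\psi(h)-\psi(g)-T(g)\cdot(h-g)$ gives

$$f'=E[\phi\tilde v],\qquad f''=E[(\phi-f)\tilde v^2]-(E[y\tilde v])^2.$$

Thus $|f'|\le2\|v\|_\infty f$ and $f''\le4\|v\|_\infty^2f$. Define $r$ by $f'(0)=r\cdot v$. Since $f\le e^2f(0)$ on $[0,1]$ and $2e^2<15$, Taylor's theorem proves the case $w=0$.

The Hessian of $\psi$ is a covariance, so its value on $(v,w)$ is at most $\|v\|_\infty\|w\|_\infty$ in modulus. Adding $w$ therefore raises $D$ by at most $(T(h+v)-T(g+v))\cdot w+\frac12\|w\|_\infty^2$. Deleting $v$ from this expression changes it by at most $2\|v\|_\infty\|w\|_\infty$.

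**(b)** The function $\varphi(s):=|s|\log(1+|s|)$ is even and convex, and $\varphi(2s)\le4\varphi(s)$. For $s\ge-1$ it is within constant factors of $(1+s)\log(1+s)-s$. With $y:=T(g)/T(h)$ we have $Q/T(h)-1=\theta+(\rho+\theta)(y-1)$, so

$$\varphi(Q/T(h)-1)\le C\lambda^2+C\rho\,\varphi(y-1).$$

Take expectations under $T(h)$. □

Part (a) of the next theorem is included for context. It combines known arguments [13, 15] with that of [7].

**Theorem 2.2 (Shock Dampening and Accuracy of the QRE).**

(a) ***Deterministic Stability.*** *The QRE is unique and attracts every orbit of $\dot x=T(Bx)-x$. Under an infinitesimal payoff shock $\delta A$, let $f_i$ be the centered version of $\tau^{-1}\sum_j\delta A^{ij}x_j^*$. Then*

$$\|\delta x^*/x^*\|^2=\langle f,(I-S^2)^{-1}f\rangle\le\|f\|^2.$$

(b) ***Accuracy for Random Play.*** *From any start and for every $t\ge N\log N$, the logit dynamics satisfies*

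$$\mathbb E\,\Psi(B\sigma(t))\le3N\varepsilon=48N\kappa.$$

*Proof.* **(a)** Convexity gives $T(h)\cdot h\ge\Psi(h)$. Along the flow, with $h=Bx$, antisymmetry gives $\dot\Psi=T(h)\cdot(BT(h)-h)\le-\Psi$. Hence $T(h)\to x^*$ and $x\to x^*$, which also proves uniqueness. Differentiating the equilibrium equation gives $(I-S)(\delta x^*/x^*)=f$. The identity follows from $S^*=-S$.

**(b)** Suppose that players revise according to laws $Q_j$. A revision by $j$ changes $h_i$ by at most $2\beta_{ij}$ in sup norm, so

$$\mathcal L\Psi\le T(h)\cdot(BQ-h)+2N\varepsilon\le-\Psi+2N\varepsilon\qquad\text{if }Q=T(h)\text{ or }Q=x^*.\tag{4}$$

Initially $\Psi\le\sum_{i,j}\beta_{ij}\le N\sqrt{N\varepsilon}\le N^2\varepsilon$. Thus $\mathbb E\Psi\le e^{-t/N}N^2\varepsilon+2N\varepsilon$. □

## 3 Resolvent Damping and the Universal Mixing Bound

We will steer the logit dynamics, from any start, onto a single reference process. Relative entropy with respect to the reference decays if the reference fields drift slowly, so we damp their fast modes. For a large absolute constant $C_1\ge400$, set

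$$\lambda:=C_1\varepsilon L^2,\qquad n:=\lceil5N\log N\rceil,\qquad G:=S(I-\lambda S)^{-1}.$$

Assume for now that $\lambda\le1$.

The *reference process* $\xi$ starts at $\xi(0)=x^*$. Each player holds this mixed strategy until first revising and holds pure actions afterwards. Write $g:=B\xi$, and call $\xi$ *quiet* if

$$\|g\|_\infty\le\sqrt\lambda/40\qquad\text{and}\qquad\|Gg\|_\infty\le1/40.$$

At each step a uniformly chosen player $j$ draws an action from $R_j$, where

$$R:=x^*(1+g+\lambda Gg)\ \text{ if }\xi\text{ is quiet},\qquad R:=x^*\ \text{ otherwise}.$$

The blocks of $R$ are probability vectors, and $R\le2x^*$. In a quiet state,

$$\mathcal Lg=BR-g=Gg-g,\qquad\|\mathcal Lg\|_\infty\le\tfrac1{20},\qquad|R-T(g)|\le\lambda T(g).\tag{5}$$

The identity uses $g+\lambda Gg=(I-\lambda S)^{-1}g$. The last bound follows from $|(1+g)e^{-g}-1|\le g^2$ and $0\le\psi_i(g_i)\le\frac12\|g\|_\infty^2$. Let $\zeta$ be the first time at which $\xi$ is not quiet.

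**Lemma 3.1 (The Reference Stays Quiet).** *If $C_1$ is large enough and $\lambda\le1$, then $\mathbb P(\zeta\le2n)\le1/8$.*

*Proof.* Constants in this proof do not depend on $C_1$. Put $a:=1-1/N$ and $U:=aI+G/N$, and define the martingale differences

$$\nu_l:=\mathbf 1_{l<\zeta}\big(\xi(l+1)-\mathbb E[\xi(l+1)\mid\xi(l)]\big).$$

By (5) and $g(0)=0$,

$$g(k)=\sum_{l<k}U^{k-1-l}B\nu_l\qquad(k\le\zeta).$$

Fix a coordinate, and let $f_s$ and $f_s'$ be the corresponding rows of $U^sB$ and $GU^sB$. Since $U$ and $G$ commute with $S$, we have $f_s=(U^*)^sf_0$ and $f_s'=G^*f_s$. Also $\|f_0\|,\|f_0\|_\infty\le\sqrt\varepsilon$.

Write any vector as $f=(I+\lambda S)y$. Then $G^*f=-Sy$ and $\|y\|\le\|f\|$. Skewness and (3) give

$$\langle f,G^*f\rangle=-\lambda\|G^*f\|^2,\qquad\|G^*f\|_\infty\le\sqrt\varepsilon\|f\|.$$

Since $f_{s+1}=af_s+f_s'/N$, $a\ge1/2$ and $\lambda\ge2/N$, it follows that

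$$\|f_{s+1}\|^2\le a^2\|f_s\|^2-\frac\lambda{2N}\|f_s'\|^2.$$

Consequently

$$\|f_s\|\le a^s\sqrt\varepsilon,\quad\frac1N\sum_s\|f_s'\|^2\le\frac{2\varepsilon}\lambda,\quad\|f_s'\|_\infty\le a^s\varepsilon,\quad\|f_s\|_\infty\le a^s\sqrt\varepsilon+\frac sNa^{s-1}\varepsilon.$$

Let $\alpha:=\varepsilon/\lambda=1/(C_1L^2)$. Both sequences $F_s=f_s/\sqrt\lambda$ and $F_s=f_s'$ satisfy

$$\frac1N\sum_s\|F_s\|^2\le2\alpha,\qquad\|F_s\|_\infty\le C\sqrt\alpha\,e^{-s/(2N)}.\tag{6}$$

If $\zeta\le2n$, then one of the sums $\sum_{l<k}F_{k-1-l}\cdot\nu_l$ with $k\le2n$ exceeds $1/40$ in modulus. There are at most $e^{CL}$ such sums.

The conditional variance of $F_s\cdot\nu_l$ is at most $\frac2N(F_s^2\cdot\xi(l)+2\|F_s\|^2)$. To control the first term, take a deterministic vector $\phi$ with entries in $[0,1]$ and condition on the order of revisions. Given the past, the last draw of player $j$ before time $l$ has law at most $2x_j^*$. Its factor in $\exp(\phi\cdot\xi(l))$ thus has conditional mean at most $1+2(e-1)\phi_j\cdot x_j^*$. Hence

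$$\mathbb E\exp(\phi\cdot\xi(l))\le\exp(4\phi\cdot x^*).$$

Apply this with $\phi=F_s^2/\|F_s\|_\infty^2$ and take a union bound. With probability at least $15/16$,

$$F_s^2\cdot\xi(l)\le4\|F_s\|^2+CL\|F_s\|_\infty^2$$

for all coordinates, both sequences, and all $s,l\le2n$. On this event, (6) bounds the predictable variance of every sum by $CL\alpha$. The increments are always at most $C\sqrt\alpha$.

Freedman's inequality [8] says that a martingale started at zero, with increments bounded by $b$, reaches modulus $u$ with predictable variance at most $V$ with probability at most $2\exp(-u^2/(2V+2bu))$. Here that is at most $2\exp(-c\sqrt{C_1}L)$ for each sum. For large $C_1$ the total is at most $1/16$. □

**Theorem 3.2 (Universal Mixing Bound).** *For every zero-sum polymatrix game, all positive priors, and every $\kappa\ge\max\{\kappa(A),1/N\}$,*

$$t_{\rm mix}\le CN\log N\cdot\exp(CN\kappa^2L^5).$$

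*Proof.* **Step 1: A steering criterion.** Consider a process $\sigma$ in which the uniformly chosen player $j$ draws from a law $Q_j$. This law may depend on the past and on auxiliary randomness. The *cost* of the process is

$$\mathbb E\sum_{\rm steps}\frac1N\sum_jD_{\rm KL}(Q_j\|T_j(h_j)),\qquad h=B\sigma.$$

Let $\mathsf Q$ be its final law, and let $\mathsf P$ be the law of the logit dynamics from the same start at the same time. By the chain rule and convexity of KL divergence, the cost is at least $D_{\rm KL}(\mathsf Q\|\mathsf P)$.

Suppose that from every start there is such a process of length $3n$ and cost at most $H$, whose final law is within $1/4$ of one fixed law. We claim that $t_{\rm mix}\le Cne^{8H}$.

The positive part of $\log(\mathsf Q/\mathsf P)$ has $\mathsf Q$-mean at most $H+1$. Hence $\mathsf P\ge e^{-8(H+1)}\mathsf Q$ outside a set of $\mathsf Q$-mass $1/8$. For two starts we have $\sum\min(\mathsf Q,\mathsf Q')\ge1/2$, and therefore

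$$\sum\min(\mathsf P,\mathsf P')\ge\tfrac14e^{-8(H+1)}.$$

The maximal Total Variation distance between two starts is submultiplicative in time [16, Ch. 4], which proves the claim.

It remains to achieve $H\le CN\kappa^2L^5$. We first run $n$ unmodified steps, at no cost, and reset the clock to zero. By Theorem 2.2(b), now $\mathbb E\Psi\le3N\varepsilon$.

**Step 2: The case $\lambda>1$.** Use $Q=x^*$ for $2n$ steps. By (4), $\mathbb E\Psi$ stays at most $3N\varepsilon$, so the cost is at most $6n\varepsilon\le6n\varepsilon\lambda\le CN\kappa^2L^3$. The final law is within $Ne^{-n/N}\le1/16$ of $\bigotimes_ix_i^*$.

**Step 3: Steering when $\lambda\le1$.** Run $\sigma$ and $\xi$ together for $2n$ steps. The same player revises in both, and the two draws are maximally coupled. At a time $k<\zeta$, use

$$Q:=R+(1-\rho)\big(T(h)-T(g)\big),\qquad\rho:=\begin{cases}\lambda,&k<n,\\1,&k\ge n.\end{cases}\tag{7}$$

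By (5), the blocks of $Q$ are probability vectors of the form in Lemma 2.1(b). From time $\zeta$ on, use $Q=T(h)$.

If $\zeta>2n$ and everyone revises during the last $n$ steps, then $\sigma(2n)=\xi(2n)$. This fails with probability at most $1/8+1/16$. The law of $\xi(2n)$ does not depend on the start of $\sigma$, as Step 1 requires.

**Step 4: Decay of relative entropy.** Let $\mathcal D:=\sum_iD_i(g_i,h_i)$, and let $d$ be the number of players at which $\sigma$ and $\xi$ differ. Work at a time before $\zeta$. By Pinsker's inequality and Cauchy–Schwarz,

$$\sum_j\|Q_j-R_j\|_{\rm TV}\le\sqrt{N\mathcal D/2},\qquad\text{so}\qquad\mathcal Ld\le-d+\sqrt{N\mathcal D/2}.$$

When $j$ revises, let $v$ and $w$ be the increments of $g$ and $h-g$. Then $\|v_i\|_\infty\le2\beta_{ij}$ and $\|w_i\|_\infty\le4\beta_{ij}$. Moreover $w=0$ unless the processes disagree at $j$ before or after the revision.

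We sum Lemma 2.1(a) over $i$ and $j$ and take expectations. By (5), the terms $r\cdot v$ contribute at most $\mathcal D/10$. The terms $15\|v\|_\infty^2D$ contribute at most $60\varepsilon\mathcal D\le3\mathcal D/20$. By (7),

$$\mathcal L(h-g)=(1-\rho)B(T(h)-T(g))-(h-g).$$

Since $B$ is antisymmetric, the terms linear in $w$ contribute $-(T(h)-T(g))\cdot(h-g)$. This is minus a symmetrized KL divergence, so it is at most $-\mathcal D$. Altogether,

$$\mathcal L\mathcal D\le-\tfrac34\mathcal D+24\varepsilon\big(d+\sqrt{N\mathcal D/2}\big).$$

For $\mathcal E:=\mathcal D+48\varepsilon d$ we obtain

$$\mathcal L\mathcal E\le-\tfrac34\mathcal D-24\varepsilon d+72\varepsilon\sqrt{N\mathcal D/2}\le-\tfrac12\mathcal E+CN\varepsilon^2.$$

At time zero $\mathcal D=\Psi(h)$ and $d\le N$. Therefore

$$\mathbb E[\mathcal D(k)\mathbf 1_{k<\zeta}]\le51N\varepsilon e^{-k/(2N)}+CN\varepsilon^2.\tag{8}$$

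**Step 5: The cost.** By Lemma 2.1(b), step $k$ costs at most $C\lambda^2+C\rho N^{-1}\mathbb E[\mathcal D(k)\mathbf 1_{k<\zeta}]$. For $k<n$, (8) bounds this by $C(\lambda^2+\lambda\varepsilon)$. For $k\ge n$ we have $e^{-k/(2N)}\le1/N\le\varepsilon$, and the bound is $C(\lambda^2+\varepsilon^2)$. Thus $H\le Cn\lambda^2\le CN\kappa^2L^5$. □

## 4 Noise-Driven Metastability

Random revisions excite all modes of the interaction about equally, but a faster mode carries more of the energy $\Psi$. The curvature of the logit response can pass this energy to other modes. We arrange for $K$ pairs of modes to feed one collective oscillation. We then make two copies suppress each other.

**Actions.** Each player's actions are the two roots of $a^2=a+1$, with the prior of mean zero. The second and third moments of this prior equal $1$. Its mean $\mu(\eta)$ after tilting by $e^{\eta a}$ is Lipschitz in $\eta$, and

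$$\mu(\eta)=\eta+\tfrac12\eta^2+O(|\eta|^3)\qquad(\eta\in\mathbb R).\tag{9}$$

**Modes.** Fix an integer $K\ge2$ and put $\omega:=(4N/K)^{1/4}$. Consider the torus with unit complex coordinates $\phi_r$ and $\chi_{rk}$, where $r\in\{1,2\}$ and $1\le k\le K$. In this section $E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to its Haar probability measure. Let $\mathcal V$ be the space of real functions

$$z=u_0+2\operatorname{Re}\Big[u_1\phi_1+u_2\phi_2+u_3\phi_1\phi_2+\sum_{r,k}(a_{rk}\phi_r\chi_{rk}+b_{rk}\chi_{rk})\Big],\tag{10}$$

with $u_0$ real and the other coefficients complex. Its dimension is $M=8K+7$. Hoeffding's inequality, applied conditionally on $\phi_1,\phi_2$, gives

$$E\exp(cv^2)\le2\qquad(v\in\mathcal V,\ \|v\|\le1).\tag{11}$$

Let $\partial$ be the directional derivative with $\partial\phi_r=\mathrm i\phi_r$ and $\partial\chi_{rk}=\frac{\mathrm i}2\chi_{rk}$. It is skew-adjoint on $\mathcal V$, with norm $2$. For a point $s$ of the torus, define $\Phi_s\in\mathcal V$ by $\langle\Phi_s,v\rangle=v(s)$. Then $\|\Phi_s\|^2=M$.

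Each player $i$ receives a point $s_i$ of the torus, and $E_N$ denotes the average over players.

**Lemma 4.1 (Choice of Points).** *If $\omega$ exceeds an absolute constant, there are points $s_1,\dots,s_N$ such that, for all $v,f\in\mathcal V$ with $\|v\|\le1$:*

1. $|E_N[vf]-\langle v,f\rangle|\le\|f\|/\omega$;
2. $|(E_N-E)[v\,\omega\mu(f/\omega)]|\le C\omega^{-3/2}$ *whenever* $\|f\|\le50$;
3. $\sum_{i\in\Gamma}v(s_i)^2\le K\omega$ *for every set $\Gamma$ of at most $M$ players;*
4. $|\partial\Phi_{s_j}(s_i)|\le C\sqrt{K\log N}$ *for all $i,j$.*

*Proof.* Draw the points independently from Haar measure, and recall that $N=K\omega^4/4$. For $\|f\|\le50$, the products in items 1 and 2 have bounded subexponential norm by (11). Bernstein's inequality [19, §2.8] bounds the probability of a deviation $u\le1$ of their averages by $2e^{-cNu^2}$.

For item 1, use $u=1/(2\omega)$ on pairs from a $\frac14$-net of the unit sphere. For item 2, use $u=\omega^{-3/2}$ on $\omega^{-2}$-nets of the two balls. By item 1, Cauchy–Schwarz and the Lipschitz property of $\mu$, leaving these nets adds an error $O(\omega^{-2})$.

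For item 3, (11) shows that a fixed sum exceeds $K\omega/2$ with probability at most $2^Me^{-cK\omega}$. Use this for a $\frac14$-net and for the at most $(eN/M)^M$ sets $\Gamma$.

Each of these union bounds has at most $e^{CK\log\omega}$ terms, each of probability at most $e^{CK-cK\omega}$. So the total is small for large $\omega$.

For item 4 with $i\ne j$, condition on $s_j$, use (11) and $\|\partial\Phi_{s_j}\|\le2\sqrt M$, and take a union bound. For $i=j$ the value is zero by skewness. □

**The game.** Fix such points and set

$$A^{ij}(a,b):=\tau J_{ij}ab,\qquad J_{ij}:=\frac\omega N\langle\Phi_{s_i},\partial\Phi_{s_j}\rangle=-J_{ji}.$$

This game is zero-sum, its QRE is the prior, and $\Delta_{\rm cr}(A^{ij})=5\tau|J_{ij}|$. Items 1 and 4 give

$$\kappa(A)\le\frac{C\omega^2K}N\le C\sqrt{K/N},\qquad J_{ij}^2\le C\sqrt{K/N}\,\frac{\log N}N.\tag{12}$$

Encode a profile by

$$z(\sigma):=\frac{\omega^2}N\sum_j\sigma_j\Phi_{s_j}\in\mathcal V.$$

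The tilt felt by player $i$ is then $\eta_i:=\sum_jJ_{ij}\sigma_j=\partial z(s_i)/\omega$. By item 3 and Cauchy–Schwarz,

$$\frac{\omega^2}N\sum_{i\in\Gamma}|v(s_i)|\le C\omega^{-3/2}\|v\|\qquad(|\Gamma|\le M).\tag{13}$$

In particular, changing at most $M$ coordinates of $\sigma$ by bounded amounts moves $z$ by $O(\omega^{-3/2})$.

In terms of the coefficients (10), put

$$X_r:=\sum_k|a_{rk}|^2,\qquad Y_r:=\sum_k|b_{rk}|^2,\qquad P_r:=\sum_ka_{rk}\bar b_{rk}.$$

Let $o(z)\in\mathbb R^{15}$ collect $u_0,\dots,u_3$ and $X_r,Y_r,P_r$ for $r=1,2$. It determines $\|z\|$. The flow $e^{t\partial}$ multiplies $u_1,u_2,P_1,P_2$ by $e^{\mathrm it}$ and $u_3$ by $e^{2\mathrm it}$, and it fixes the other components. We call this action *rotation* and denote its generator by $\Omega$.

**Lemma 4.2 (Closed Equations).** *Whenever $\|z\|\le25$,*

$$\mathcal Lo=\omega\,\Omega o+F(o)+O(\omega^{-1/2}),$$

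*where $F$ is the following rotation-equivariant vector field, with $r=1,2$:*

$$\begin{aligned}\dot u_r&=-u_r+\tfrac34P_r+2u_3\bar u_{3-r},&\dot X_r&=8-2X_r-\operatorname{Re}(\bar u_rP_r),\\\dot P_r&=-2P_r+\tfrac12(3X_r-Y_r)u_r,&\dot Y_r&=8-2Y_r+3\operatorname{Re}(\bar u_rP_r),\\\dot u_3&=-u_3-u_1u_2,&\dot u_0&=-u_0+4|u_3|^2+\sum_r\big(|u_r|^2+\tfrac94X_r+\tfrac14Y_r\big).\end{aligned}\tag{14}$$

*Moreover, the change $\Delta_io$ caused by switching player $i$'s action satisfies*

$$\sum_i|\Delta_io|^2\le C/K,\qquad\sum_{i\in\Gamma}|\Delta_io|\le C\omega^{-3/2}\quad(|\Gamma|\le M).\tag{15}$$

*Proof.* For $v\in\mathcal V$,

$$\langle v,\mathcal Lz\rangle=-\langle v,z\rangle+\omega^2E_N[v\,\mu(\partial z/\omega)].$$

Replace $E_N$ by $E$ using item 2 of Lemma 4.1. Expand by (9), and bound the remainder by (11) and Hölder's inequality. With $\Pi$ the orthogonal projection onto $\mathcal V$, this gives

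$$\mathcal Lz=-z+\omega\partial z+\tfrac12\Pi(\partial z)^2+O(\omega^{-1/2})$$

in norm. The constant coefficient of $\frac12(\partial z)^2$ is $\frac12\|\partial z\|^2$. Multiplying out (10), its other coefficients in $\mathcal V$ are:

| Character | Coefficient |
|---|---|
| $\phi_r\chi_{rk}$ | $-\frac12u_rb_{rk}$ |
| $\chi_{rk}$ | $\frac32\bar u_ra_{rk}$ |
| $\phi_r$ | $\frac34P_r+2u_3\bar u_{3-r}$ |
| $\phi_1\phi_2$ | $-u_1u_2$ |

By the product rule, these give every term of (14) except the constants $8$.

The quadratic observables also receive second-order terms. The expected squared jump of player $i$ in a revision is

$$e_i=2+\sigma_i+(1-2\sigma_i)\mu(\eta_i).$$

Since $K\omega^4/N=4$, the second-order term is $4E_N[e]$ for $X_r$ and $Y_r$, and $4E_N[e\bar\phi_r]$ for $P_r$. We have $E_N[\sigma]=u_0/\omega^2$ and $E_N[\sigma\bar\phi_r]=u_r/\omega^2$. By item 1, $E_N\bar\phi_r$ and $E_N|\mu(\eta)|$ are $O(1/\omega)$. So the second-order terms are $8+O(1/\omega)$ and $O(1/\omega)$, respectively.

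Finally, one switch changes $z$ by $\pm\sqrt5\,\omega^2\Phi_{s_i}/N$, which has squared norm at most $C/N$. A real component of $o$ therefore changes by at most $C\omega^2|v(s_i)|/N+C/N$, where $v$ is its gradient at $z$ and $\|v\|\le C$. Item 1 and (13) give (15). □

**Lemma 4.3 (A Stable Oscillation).** *Put $u_*:=\sqrt{2/3}$. The field $F$ vanishes at the point $o^*$ given by*

$$u_1=u_*,\quad P_1=\tfrac43u_*,\quad X_1=\tfrac{32}9,\quad Y_1=\tfrac{16}3,\quad u_2=u_3=P_2=0,\quad X_2=Y_2=4,\quad u_0=20.$$

*There are an absolute constant $\delta\in(0,1)$ and a fixed smooth rotation-invariant function $V\ge0$ on $\{u_1\ne0\}$ with $V(o^*)=0$, such that $\{V\le2\delta\}$ is compact. On this set,*

$$|u_1|>|u_2|,\qquad\|z\|\le25,\qquad\nabla V\cdot F\le-cV.$$

*Proof.* Substitution gives $F(o^*)=0$, and $o^*$ corresponds to $\|z\|<21$. Consider the three groups of variables

$$\big(\operatorname{Re}u_1,\operatorname{Re}P_1,\tfrac12(3X_1-Y_1)\big),\qquad(\operatorname{Im}u_1,\operatorname{Im}P_1),\qquad(u_2,P_2,u_3).$$

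Their linearized equations at $o^*$ are closed, with matrices

$$\begin{pmatrix}-1&\frac34&0\\\frac83&-2&u_*\\-4u_*&-3u_*&-2\end{pmatrix},\qquad\begin{pmatrix}-1&\frac34\\\frac83&-2\end{pmatrix},\qquad\begin{pmatrix}-1&\frac34&2u_*\\4&-2&0\\-u_*&0&-1\end{pmatrix}.$$

The characteristic polynomials are

$$(s+1)(s+2)^2,\qquad s(s+3),\qquad s^3+4s^2+\tfrac{10}3s+\tfrac53.$$

The last is stable by the Routh–Hurwitz test. The variables $3X_1+Y_1$, $X_2$ and $Y_2$ each contribute the eigenvalue $-2$. The variable $u_0$ enters no other equation and contributes $-1$. So all eigenvalues have negative real part, except a simple zero with eigenvector $\Omega o^*$.

Use the slice $\{u_1>0\}$ as the quotient of $\{u_1\ne0\}$ by rotation. The Jacobian of the induced field at $o^*$ has the same spectrum with the zero removed. It therefore has a positive definite quadratic Lyapunov function. Extend this function by rotation invariance to obtain $V$, and take $\delta$ small. □

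**Theorem 4.4 (Noise-Driven Metastability).** *For all $N\ge2$, $\tau>0$ and $\kappa\in(0,1]$, there is a zero-sum polymatrix game with two actions per player and uniform priors such that*

$$\kappa(A)\le\kappa,\qquad\max_{i,j}\Delta_{\rm cr}(A^{ij})\le C\tau\sqrt{\frac{\kappa\log N}N},\qquad t_{\rm mix}\ge cN\exp(cN\kappa^2).$$

*Proof.* Take $K:=\lfloor c_0N\kappa^2\rfloor$ for a small absolute constant $c_0$. Every two-action game has $t_{\rm mix}\ge N/2$, since before that time the laws from opposite profiles have disjoint supports. So the zero game suffices when $K$ is below any fixed constant.

We may thus assume that $K$ and $\omega\ge(4/c_0)^{1/4}$ are both large, and use the game above. Then (12) gives the first two bounds. Adding $\frac\tau{N-1}(\log p(a)-\log p(b))$ to each $A^{ij}(a,b)$ with $i\ne j$ absorbs the common prior $p$ into the payoffs. With uniform priors, this gives the same chain and the same diameters, and the game remains zero-sum.

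**Step 1: A Lyapunov function.** Put $W(\sigma):=V(o(z(\sigma)))$, with $W=\infty$ if $u_1=0$. Rotation invariance gives $\nabla V\cdot\Omega o=0$. By Taylor's theorem and Lemmas 4.2 and 4.3,

$$\mathcal LW\le-cW+C(\omega^{-1/2}+K^{-1})\qquad\text{whenever }W\le\delta.\tag{16}$$

**Step 2: A starting profile.** At $o^*$ we have $|P_r|^2\le X_rY_r$. Hence some $z^*\in\mathcal V$ using only $k\le2$ has $o(z^*)=o^*$, and $\|z^*\|_\infty\le C$. The numbers $y_i:=z^*(s_i)/\omega^2$ lie in the interval between the two actions. By item 1 of Lemma 4.1, $\|z(y)-z^*\|\le C/\omega$.

Consider the polytope of vectors $y'$ with entries in that interval and $z(y')=z(y)$. A vertex has at most $M$ entries that are not endpoints. Rounding them moves $z$ by $O(\omega^{-3/2})$, by (13). This gives a pure profile with $W\le\delta/2$.

**Step 3: Removing large jumps.** One switch may change $W$ by much more than $1/K$. We therefore use

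$$\widetilde W(\sigma):=\min_{\hat\sigma}\{W(\hat\sigma)+d(\sigma,\hat\sigma)/K\}\le W(\sigma),$$

where $d$ is Hamming distance. Suppose that $\widetilde W(\sigma)\le\delta$. Let $\hat\sigma$ attain the minimum, and let $\Gamma$ be the set where it differs from $\sigma$. Then $|\Gamma|\le K$, so (13) gives

$$\|z(\sigma)-z(\hat\sigma)\|\le C\omega^{-3/2},\qquad\widetilde W(\sigma)\le W(\sigma)\le W(\hat\sigma)+C\omega^{-3/2}\le2\delta.\tag{17}$$

Let $w_i$ be the change in $W$ when player $i$ switches at $\hat\sigma$. At $\sigma$, a switch by $i\in\Gamma$ does not increase $\widetilde W$. A switch by $i\notin\Gamma$ increases it by at most $\min\{w_i,1/K\}$, because we may either switch $\hat\sigma_i$ too or keep $\hat\sigma$.

Let $q_i$ be the probability that a revision by $i$ is a switch. Put $Z:=\exp(\theta K\widetilde W)$ with $0<\theta\le1$. Since $e^y-1\le y+y^2$ for $y\le1$,

$$\frac{\mathcal LZ}Z(\sigma)\le\theta K\sum_{i\notin\Gamma}q_i(\sigma)w_i+\theta^2K^2\sum_iw_i^2.$$

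By (15), $\sum_iw_i^2\le C/K$ and $\sum_{i\in\Gamma}|w_i|\le C\omega^{-3/2}$. For a given current action, $q_i$ is Lipschitz in $\eta_i$. So item 1 and (17) give

$$\sum_{i\notin\Gamma}|q_i(\sigma)-q_i(\hat\sigma)|^2\le CN\omega^{-2}\|z(\sigma)-z(\hat\sigma)\|^2\le CK/\omega.$$

By Cauchy–Schwarz, $\sum_{i\notin\Gamma}q_i(\sigma)w_i=\mathcal LW(\hat\sigma)+O(\omega^{-1/2})$. Now (16) and (17) yield

$$\frac{\mathcal LZ}Z\le\theta K\big[-c\widetilde W+C(\omega^{-1/2}+K^{-1}+\theta)\big]\le c\theta K\big(\tfrac\delta2-\widetilde W\big),$$

provided that $\theta$ is a small absolute constant and $K,\omega$ are large. We may assume $c\le1$. Since $ye^{-y}\le1$, it follows that $\mathcal LZ\le e^{\theta K\delta/2}$ on $\{\widetilde W\le\delta\}$.

**Step 4: Two long-lived regimes.** Start from the profile of Step 2 and stop when $\widetilde W$ first exceeds $\delta$. At time $t$ the stopped process has $\mathbb EZ\le(1+t/N)e^{\theta K\delta/2}$. So the probability of stopping by time $t$ is at most $(1+t/N)e^{-\theta K\delta/2}$.

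By (17) and Lemma 4.3, we have $|u_1|>|u_2|$ with probability at least $0.9$ at every time $t\le cNe^{\theta K\delta/2}$. The equations (14) are symmetric in the indices $1$ and $2$. The same argument therefore gives a start from which $|u_2|>|u_1|$ with probability at least $0.9$ at those times. The two laws are at distance at least $0.8$, so they cannot both be within $1/4$ of the stationary law. □

## 5 The Worst-Case Law and the Critical Temperature

**Theorem 5.1 (Worst-Case Mixing and Critical Temperature).** *All suprema below range over zero-sum polymatrix games with $N$ players, at most $m$ actions each, and positive priors.*

(a) ***Law in the Coupling.*** *For $1/N\le\kappa\le1$,*

$$cNe^{cN\kappa^2}\le\sup_{\kappa(A)\le\kappa}t_{\rm mix}\le CN\log N\cdot e^{CN\kappa^2L^5}.$$

(b) ***Law in the Temperature.*** *Let $t^*$ be the supremum of $t_{\rm mix}$ over games with all $\Delta_{\rm cr}(A^{ij})\le1$. For $\sqrt N\le\tau\le N$,*

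$$cN\exp\Big(\frac{cN^3}{\tau^4\log^2N}\Big)\le t^*\le CN\log N\cdot\exp\Big(\frac{CN^3L^5}{\tau^4}\Big).$$

*Fix $m$ and $\gamma$, and let $\tau=N^\gamma$ with $N\to\infty$. Then $t^*=O(N\log N)$ if $\gamma>3/4$, and $\log t^*=N^{3-4\gamma+o(1)}$ if $1/2\le\gamma<3/4$.*

(c) ***Two Populations.*** *Let two populations of $N/2$ agents play a zero-sum matrix game $A_0$, each agent receiving the average payoff against the other population. Suppose that $\kappa_0:=\Delta_{\rm cr}(A_0)^2/(16\tau^2)\ge1$ and $N\ge\kappa_0^2L^5$. Then $t_{\rm mix}\le CN\log N$.*

*Proof.* **(a)** Combine Theorems 3.2 and 4.4.

**(b)** For the upper bounds, apply Theorem 3.2 with $\kappa=\max\{N/\tau^2,1/N\}$. For the lower bound, apply Theorem 4.4 with $\kappa=c'N/(\tau^2\log N)$. A small absolute constant $c'$ makes $\kappa\le1$ and all diameters at most $1$.

**(c)** Here $\kappa(A)=2\kappa_0/N\ge1/N$, so $N\kappa(A)^2L^5\le4$. Apply Theorem 3.2. □

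## 6 Discussion and Open Directions

The accuracy of the QRE and the mixing of play are governed by different scales. By Theorem 2.2(b), the QRE predicts a typical player's choice probabilities as soon as $\kappa\ll1$. Rapid mixing of all games requires $\kappa$ to be at most about $N^{-1/2}$. Between these scales, individual behavior is close to equilibrium while the network can remember its initial state for a very long time. Three questions remain.

1. **Logarithmic factors.** We do not know whether $\kappa(A)\le cN^{-1/2}$ alone implies $O(N\log N)$ mixing, independently of $m$.
2. **Sparse networks.** Our bounds match in the worst case over networks, and the slow examples are dense. For maximum degree $d\ll N$ and diameters at most $1$, does $\tau\ge d^{3/4}\operatorname{polylog}(mN)$ imply rapid mixing?
3. **Identical agents.** Theorem 4.4 gives different payoffs to different players. We have not proved that the population size $\kappa_0^2$ in Theorem 5.1(c) is necessary when all agents play one matrix game.
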